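\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\define}[1]{{\bfseries\boldmath #1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Many voids in the union of \texorpdfstring{$n$}{n} congruent,
non-homogeneous ellipsoids in \texorpdfstring{$\mathbb{R}^d$}{R\^{}d}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove lower bounds on the Betti numbers of ellipsoidal \v Cech
complexes at a single radius. The union of $n$ balls in $\R^d$, or of $n$ translates
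of one ellipsoid, has $O(n^{\lceil d/2\rceil})$ voids. We show that, for $d\geq4$,
\emph{every} ellipsoid other than a ball has $n$ congruent copies whose union has
$\Omega(n^{\lfloor(2d+1)/3\rfloor})$ voids, with a constant that depends only on $d$.
The exponent exceeds $\lceil d/2\rceil$ for $d=4$ and for all $d\geq6$. In $\R^4$ the
bound is $\Omega(n^3)$, which is optimal up to a factor $n^\varepsilon$. We also obtain
bounds in every homological degree $3\leq p\leq d-1$, and we extend the bound on voids
to similar copies of any smooth convex body other than a ball.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we show that turning the ellipsoids of a collection, without changing
their shape or size, can raise the order of magnitude of the Betti numbers of their
union. We fix an ellipsoid $E\subset\R^d$, $d\geq4$, which may be as close to a ball as
we like but is not one. We construct $n$ congruent copies of $E$ whose union has
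\[
\Omega\bigl(n^{m(d)}\bigr)\ \text{voids},\qquad
m(d)=\Bigl\lfloor\frac{2d+1}{3}\Bigr\rfloor,
\]
where a void is a bounded component of the complement. More generally, for each
$3\leq p\leq d-1$ we construct copies whose union has $p$-th Betti number
$\Omega(n^{\min\{p,m(d)\}})$ (Theorem~\ref{thm:main}).

The motivation is the work of Giunti, Hill and Ye \cite{GHY}. They compute the minimal
intersection radius (MIR) of growing ellipsoids with different orientation matrices, in
order to build ellipsoidal \v Cech complexes. They prove that the MIR is an LP-type
problem of combinatorial dimension at most $d+1$, as it is for balls. One may therefore
hope that a second feature of balls carries over too: their \v Cech complex is homotopy
equivalent to the alpha complex, which has only $O(n^{\lceil d/2\rceil})$ simplices, so
most intersection radii never need to be computed. Our construction limits any
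improvement of this kind. For $d=4$ and $d\geq6$, there is in general no complex of that
size with the correct homology. This holds even if only one radius is of interest, and
even if all the ellipsoids have the same, nearly spherical, shape.

We first write down a family of quadratic functions (Section~\ref{ssec:model}) and count
cycles in the region where all of them are positive (Section~\ref{ssec:count}).
Informally, a void sits at a point whose first $\lfloor d/3\rfloor$ coordinates have two
digits each, a coarse one and a fine one, and each digit is selected by its own group of
functions. Reading off the fine digits introduces a drift that depends on the coarse
digits, and this drift would prevent the voids from being present at the same radius.
However, it depends only on the \emph{sum} of the coarse digits. The sum takes linearly
many values, so linearly many further functions cancel the drift. In
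Section~\ref{ssec:ellipsoids} we turn the functions into paraboloids, and we approximate
all of these by copies of $E$. Section~\ref{ssec:balls} compares the result with the
known upper bounds.

\subsection{Related work}\label{ssec:related}

The closest work is that of Edelsbrunner and Pach \cite{EP}. They prove that the largest
$p$-th Betti number of a union of $n$ congruent balls in $\R^d$ is
$\Theta(n^{\min\{p+1,\lceil d/2\rceil\}})$ for $0\leq p\leq d-1$, and they note that the
upper bound holds for balls of arbitrary radii. After an affine map, their theorem
describes homogeneous ellipsoids, that is, translates of one ellipsoid. To our
knowledge, it is also the best previous lower bound for ellipsoids of bounded aspect
ratio. The idea of multiplying the contributions of several independent groups of bodies
is taken from their construction, which in turn builds on one by Lenz. They spend two
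dimensions on each factor $n$, whereas we gain two factors for every three dimensions.

Upper bounds come from the study of unions of fat objects, surveyed in \cite{APS}. A
compact set is \emph{$\gamma$-round} if each of its boundary points lies in a ball that
is contained in the set and has radius $\gamma$ times the diameter of the set. Aronov,
Efrat, Koltun and Sharir \cite{AEKS} prove that, for fixed $\gamma>0$, the union of $n$
$\gamma$-round sets of constant description complexity has $O(n^{2+\varepsilon})$ faces
in $\R^3$ and $O(n^{3+\varepsilon})$ faces in $\R^4$, for every $\varepsilon>0$. For fat
convex sets of constant description complexity in the plane, the bound is
$O(n^{1+\varepsilon})$ \cite{ES}. Thus four is the first dimension in which copies of a
fixed ellipsoid can have a larger exponent than balls.

Other large examples use hypotheses or measures of size different from ours. If the
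aspect ratio may grow with $n$, flat ellipsoids imitate a grid of hyperplanes and
enclose $\Omega(n^d)$ voids. Aronov, Cheong, Dobbins and Goaoc \cite{ACDG} design a
special convex body in $\R^3$ whose translates enclose $\Omega(n^3)$ voids. Anisotropic
Voronoi diagrams \cite{LS} can be much larger than Euclidean ones, but a large diagram
does not force large Betti numbers. Ellipsoids aligned with the tangent spaces of a
sample are used to recover homology in \cite{CKMRZ,KL}.

For the largest number of voids among $n$ congruent copies of a fixed ellipsoid, the
picture is now as follows:
\begin{itemize}
\item[] Balls, or translates only: $\Theta(n^{\lceil d/2\rceil})$.
\item[] Any other ellipsoid, $d=4$: $\Omega(n^3)$ and $O(n^{3+\varepsilon})$.
\item[] Any other ellipsoid, $d\geq5$: $\Omega(n^{m(d)})$ and $O(n^d)$.
\end{itemize}

\section{Betti numbers of congruent ellipsoids}\label{sec:main}

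We write $S^d_{++}$ for the set of real symmetric positive definite $d\times d$
matrices. Homology has coefficients in an arbitrary field, and $\beta_p$ denotes the
$p$-th Betti number. The dimension $d$ is fixed in all asymptotic statements.

\begin{definition}
As in \cite{GHY}, the \define{ellipsoid} with center $c\in\R^d$, orientation matrix
$A\in S^d_{++}$ and radius $r$ is
\[
E_r(c,A)=\{v\in\R^d\colon (v-c)^\top A(v-c)\leq r^2\}.
\]
The \define{congruent copies} of $E_1(0,A)$ are the ellipsoids $E_1(c,QAQ^\top)$ with
$Q$ orthogonal. The \define{\v Cech complex} of a collection at radius $r$ consists of
the subcollections that have a common point at that radius, that is, whose MIR is at
most $r$.
\end{definition}

We study the following question.
\begin{itemize}
\item[\textbf{Q:}] Given $A\in S^d_{++}$, how large can the Betti numbers of the \v Cech
complex of $n$ congruent copies of $E_1(0,A)$ be at radius $1$?
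\end{itemize}

Two classical facts translate \textbf{Q} into a question about the complement of the
union $W$ of the ellipsoids. By the nerve theorem, the \v Cech complex is homotopy
equivalent to $W$; in particular, $\beta_p(W)\leq\binom n{p+1}$. Since $W$ is compact and
semialgebraic, Alexander duality \cite{Hatcher} gives
\begin{equation}\label{eq:alexander}
\beta_p(W)=\dim\widetilde H_{d-1-p}(\R^d\setminus W)\qquad(1\leq p\leq d-1).
\end{equation}
So $\beta_{d-1}(W)$ is the number of voids.

\subsection{The construction as a family of quadratic functions}\label{ssec:model}

Let $d\geq4$ and $k=\lfloor d/3\rfloor$. We name the coordinates of $\R^d$
\[
\xi=(x_1,\dots,x_k,y),\qquad \zeta=(w_1,\dots,w_k,z_1,\dots,z_k,s).
\]
The variable $y$ is present only if $d\geq3k+1$, and $s$ only if $d=3k+2$. An absent
variable is set to $0$ in every formula. Let $u\in\{k,k+1\}$ be the number of
coordinates of $\xi$. Checking the three residues of $d$ modulo $3$ gives
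\begin{equation}\label{eq:u}
u\geq2,\qquad d\geq3u-2\geq 2u,\qquad m(d)=u+k.
\end{equation}

The construction depends on integers $N\geq2$ and $0\leq q\leq k-1$, a sign
$\sigma\in\{-1,1\}$, and a small $t>0$. All limits $t\to0$ are taken with the other
parameters fixed. Put
\[
X=x_1+\dots+x_k,\qquad h=\frac{k-q-1/2}{4k}>0.
\]

\begin{definition}\label{def:family}
The \define{model family} $\mathcal G$ consists of the functions
\begin{align*}
C_{i,a}&=(x_i-a)^2+t^3(x_i-a)-w_i-z_i, && 1\leq a\leq N,\\
F_{i,b}&=w_i+2\sigma tb\,z_i+t^8(b^2-h), && 0\leq b\leq N,\\
Y_{\pm,c}&=L_{\pm,c}^2-t^2L_{\pm,c}+z_1+\dots+z_k+s, && -N\leq c\leq(k+1)N,
\end{align*}
where $1\leq i\leq k$, the indices $a,b,c$ are integers, and $L_{\pm,c}=t(X-c)\pm y$.
If $s$ is present, $\mathcal G$ also contains the function $S=-s$.
\end{definition}

The functions $C_{i,a}$ and $F_{i,b}$ select the coarse and the fine digit of $x_i$, and
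the functions $Y_{\pm,c}$ cancel the drift. The size of the family is linear in $N$:
\begin{equation}\label{eq:size}
|\mathcal G|\leq(4k+4)N+k+3\leq3d(N+1).
\end{equation}

A \define{site} is a pair $(\mathbf a,j)$ with $\mathbf a\in\{1,\dots,N\}^k$, where
$j\in\{1,\dots,N\}$ if $y$ is present and $j=0$ otherwise. There are $N^u$ sites. To
each site we attach coordinates $(B,D,U,V,T)$, with $B,D,U\in\R^k$, through
\begin{equation}\label{eq:chart}
\begin{gathered}
x_i=a_i-\sigma t^4B_i+t^5U_i,\qquad z_i=-\sigma t^7B_i,\qquad w_i=t^8(B_i^2+D_i),\\
y=tj+t^6V,\qquad s=t^8T.
\end{gathered}
\end{equation}
Here $V$ is absent when $y$ is, and $T$ is absent when $s$ is. This change of
coordinates is a homeomorphism of $\R^d$.

\begin{lemma}\label{lem:limit}
Fix a site $(\mathbf a,j)$ and put $c_\pm=a_1+\dots+a_k\pm j$. As $t\to0$, uniformly on
compact sets in the coordinates \eqref{eq:chart},
\begin{equation}\label{eq:limit}
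\begin{aligned}
t^{-8}F_{i,b}&\to D_i+(B_i-b)^2-h, &\qquad t^{-8}C_{i,a_i}&\to U_i-D_i,\\
t^{-8}Y_{\pm,c_\pm}&\to T-\textstyle\sum_iU_i\mp V, & t^{-8}S&\to-T.
\end{aligned}
\end{equation}
On any such compact set, all other members of $\mathcal G$ are positive for small $t$.
\end{lemma}

\begin{proof}
For $F_{i,b}$ and $S$ the two sides are equal. In $C_{i,a_i}$ the terms of order $t^7$
cancel, and
\[
C_{i,a_i}=t^8\bigl((-\sigma B_i+tU_i)^2+U_i-B_i^2-D_i\bigr)=t^8(U_i-D_i)+O(t^9).
\]
Next,
\[
L_{\pm,c}=t(c_\pm-c)-\sigma t^5\textstyle\sum_iB_i+t^6\bigl(\sum_iU_i\pm V\bigr).
\]
For $c=c_\pm$ we have $L_{\pm,c}^2=O(t^{10})$, and the term of order $t^7$ in
$-t^2L_{\pm,c}$ cancels $\sum_iz_i$. This gives the third limit. Finally,
$C_{i,a}=(a_i-a)^2+O(t^3)$ for $a\neq a_i$, and $Y_{\pm,c}=t^2(c_\pm-c)^2+O(t^3)$ for
$c\neq c_\pm$.
\end{proof}

\subsection{Counting cycles in the complement}\label{ssec:count}

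We call the right-hand sides in \eqref{eq:limit} the \define{limit functions}; $-T$ is
one of them only if $s$ is present. They are the same at every site, and their signs are
governed by
\[
\varphi(B)=\sum_{i=1}^k\dist(B_i,\Z)^2-kh,\qquad B\in[0,N]^k.
\]

\begin{lemma}\label{lem:fiber}
Let $B\in[0,N]^k$.
\begin{enumerate}
\item If all limit functions are non-negative at $(B,D,U,V,T)$, then $\varphi(B)\geq0$
and $|D_i|,|U_i|,|V|,|T|\leq k/4$.
\item If $\varphi(B)\geq1/8$, there is a point $\Gamma(B)=(B,D,U,V,T)$, depending
continuously on $B$, at which all limit functions are positive.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis of the first claim gives
\[
U_i\geq D_i\geq h-\dist(B_i,\Z)^2\geq-\tfrac14
\qquad\text{and}\qquad
\textstyle\sum_iU_i+|V|\leq T\leq0.
\]
Hence $-\varphi(B)\leq\sum_iU_i\leq0$. The bounds follow from the same two chains of
inequalities. For the second claim, put $\eta=1/(32k)$ and
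\[
D_i=h-\dist(B_i,\Z)^2+\eta,\qquad U_i=D_i+\eta,\qquad V=0,
\]
and take $T=-\eta$ if $T$ is present. Then
$\sum_iU_i=-\varphi(B)+1/16\leq-1/16<T$, so all limit functions are positive.
\end{proof}

The next statement is phrased so that it survives both changes of coordinates and small
perturbations of the functions. We write $\min\mathcal G$ for the pointwise minimum of
the family.

\begin{proposition}\label{prop:count}
For all sufficiently small $t$, there are compact sets
$K_-\subset\{\min\mathcal G<0\}$ and $K_+\subset\{\min\mathcal G>0\}$ such that every
closed set $W\subset\R^d$ with $K_-\subset W$ and $K_+\cap W=\emptyset$ satisfies
\[
\dim\widetilde H_q(\R^d\setminus W)\geq(N-1)^{m(d)}.
\]
\end{proposition}

\begin{proof}
Fix a site and use its coordinates. To each $\mathbf b\in\{1,\dots,N-1\}^k$ we attach a
$q$-sphere and a box.

The sphere is $Z_{\mathbf b}=\Gamma(\partial Q_{\mathbf b})$, where
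$\partial Q_{\mathbf b}$ is the relative boundary of the $(q+1)$-cube
\[
Q_{\mathbf b}=\prod_{i\leq q+1}\bigl[b_i-\tfrac12,b_i+\tfrac12\bigr]\times
\prod_{i>q+1}\bigl\{b_i+\tfrac12\bigr\}.
\]
At least $k-q$ coordinates of a point $B\in\partial Q_{\mathbf b}$ lie in $\Z+\frac12$,
so $\varphi(B)\geq(k-q)/4-kh=1/8$. Thus $Z_{\mathbf b}$ is well defined, and all limit
functions are positive on it.

The box is $R_{\mathbf b}=P_{\mathbf b}\times P'_{\mathbf b}$, where
\[
P_{\mathbf b}=\prod_{i\leq q}\bigl[b_i-\tfrac1{4k},b_i+\tfrac1{4k}\bigr],\qquad
P'_{\mathbf b}=\prod_{i>q}[b_i,b_i+1]\times[-k,k]^{d-k},
\]
and the last factor refers to $(D,U,V,T)$. At a point of
$P_{\mathbf b}\times\partial P'_{\mathbf b}$, either one of these last coordinates has
absolute value $k$, or $B_i\in\Z$ for some $i>q$. In the second case
\[
\varphi(B)\leq\frac q{16k^2}+\frac{k-q-1}4-kh\leq\frac1{16}-\frac18<0.
\]
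In both cases some limit function is negative, by Lemma~\ref{lem:fiber}.

Let $K_+$ be the union of the spheres $Z_{\mathbf b}$ and $K_-$ the union of the sets
$P_{\mathbf b}\times\partial P'_{\mathbf b}$, over all sites and all $\mathbf b$. By
compactness and Lemma~\ref{lem:limit}, for small $t$ the function $\min\mathcal G$ is
positive on $K_+$ and negative on $K_-$. Moreover, the spheres of one site miss the boxes
of all other sites, because $(x,y/t)$ tends to $(\mathbf a,j)$ on the spheres and boxes
of the site $(\mathbf a,j)$.

Now let $W$ be as in the statement. The spheres lie in $\R^d\setminus W$. For each box,
define
\[
\Phi_{\mathbf b}\colon\R^d\setminus W\to P_{\mathbf b}/\partial P_{\mathbf b}\cong S^q
\]
to be the projection to $P_{\mathbf b}$ on $R_{\mathbf b}$, and the base point elsewhere.
For $q=0$ this is the indicator function of $R_{\mathbf b}$. The map is continuous,
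since $\partial R_{\mathbf b}\setminus W\subset\partial P_{\mathbf b}\times P'_{\mathbf b}$.

Suppose that $Z_{\mathbf b}$ meets a box $R_{\mathbf b'}$ of the same site, at the point
$\Gamma(B)$. Then $b'_i=b_i$ for all $i\neq q+1$. None of $B_1,\dots,B_q$ lies in
$\Z+\frac12$, so $B_{q+1}=b_{q+1}\pm\frac12$, and hence
$b'_{q+1}\in\{b_{q+1}-1,b_{q+1}\}$. For $\mathbf b'=\mathbf b$, the intersection is the
part of $Z_{\mathbf b}$ with $B_{q+1}=b_{q+1}+\frac12$ and
$(B_1,\dots,B_q)\in P_{\mathbf b}$. It projects homeomorphically onto $P_{\mathbf b}$,
so $\Phi_{\mathbf b}$ has degree $\pm1$ on $Z_{\mathbf b}$.

The matrix of the degrees of all the maps on all the spheres, ordered by $b_{q+1}$, is
therefore triangular with diagonal entries $\pm1$. So the spheres represent linearly
independent classes in $\widetilde H_q(\R^d\setminus W)$. By \eqref{eq:u}, there are
$N^u(N-1)^k\geq(N-1)^{m(d)}$ of them.
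\end{proof}

\subsection{The construction as a family of congruent ellipsoids}\label{ssec:ellipsoids}

The sets $\{g\leq0\}$, $g\in\mathcal G$, are half-spaces and parabolic cylinders. One
non-linear change of coordinates gives them all nearly the same curvature in the
directions of $\xi$. We also arrange that the deviation from isotropy has rank at most
one and a prescribed sign, since an ellipsoid of revolution offers no more than that.

\begin{definition}
Let $\alpha>0$ and $\rho\geq0$ with $\alpha+\sigma\rho>0$. A \define{paraboloid of type
$(\alpha,\rho)$} is a function
\[
g(\xi,\zeta)=2\langle\nu,\zeta-\zeta_0\rangle+(\xi-\xi_0)^\top H(\xi-\xi_0),
\]
where $\nu\in\R^{d-u}$ is a unit vector and $H\in S^u_{++}$ has eigenvalues
$\alpha,\dots,\alpha,\alpha+\sigma\rho$.
\end{definition}

\begin{lemma}\label{lem:shear}
Let $\kappa>0$. For small $t$, there is a homeomorphic change of coordinates of $\R^d$
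after which every member of $\mathcal G$ is a positive multiple of a paraboloid. The
types of all these paraboloids tend to $(\kappa,0)$ as $t\to0$.
\end{lemma}

\begin{proof}
Define a quadratic form $G$ in $\xi$ by
\[
(d-u+1)\,G=x_1^2+\dots+x_k^2+y^2+t^2X^2-\sigma t(X^2+y^2).
\]
Substitute $w_i+G$ for $w_i$, substitute $z_i+x_i^2-2G$ for $z_i$, and, if $s$ is
present, substitute $s-G$ for $s$. Each function is still the sum of a quadratic
polynomial in $\xi$ and a linear form in $\zeta$, and the linear form is unchanged. The
quadratic part of $C_{i,a}$ and of $S$ becomes $G$. That of $F_{i,b}$ becomes
\[
(1-4\sigma tb)\,G+2\sigma tb\,x_i^2,
\]
and that of $Y_{\pm,c}$ becomes
\[
(tX\pm y)^2+\textstyle\sum_ix_i^2-(d-u)G=G+\sigma t(X\pm\sigma y)^2.
\]
Since $b\geq0$, each quadratic part has the form $(1+O(t))G+\sigma\ell^2$, where $\ell$
is a linear form that tends to $0$. The form $G$ tends to a positive definite form. We
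can therefore make $G=\kappa\|\xi\|^2$ by a linear change of $\xi$ that stays bounded,
together with its inverse, as $t\to0$.

Each of the linear forms in $\zeta$ tends to one of
\[
w_i,\qquad-w_i-z_i,\qquad z_1+\dots+z_k+s,\qquad-s,
\]
the last being listed only if $s$ is present. These $d-u+1$ forms sum to zero and span
the dual of $\R^{d-u}$. After a linear change of $\zeta$ that does not depend on $t$,
they are the forms $2\langle\nu,\zeta\rangle$, where $\nu$ runs through the vertices of a
regular simplex inscribed in the unit sphere. So the $\zeta$-part of each function is
$2\langle\nu',\zeta\rangle$ with $\|\nu'\|\to1$. Divide the function by $\|\nu'\|$,
complete the square in $\xi$, and absorb the constant into $\zeta_0$.
\end{proof}

We now look for these curvatures on a given ellipsoid. For a unit vector $\nu\in\R^d$,
put $\omega(\nu)=(\nu^\top A^{-1}\nu)^{1/2}$. The boundary point of $E_1(0,A)$ with
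outer normal $\nu$ is $A^{-1}\nu/\omega(\nu)$. If we translate this point to the origin,
the ellipsoid becomes
\begin{equation}\label{eq:tangent}
\{v\in\R^d\colon 2\langle\nu,v\rangle+\omega(\nu)\,v^\top Av\leq0\}.
\end{equation}
For a subspace $M$, we write $A|_M$ for the restriction of the quadratic form to $M$.
The pairing of eigenvectors in the next proof is the classical device for finding
circular sections of an ellipsoid; see \cite{FP} for the possible spectra of $A|_M$.

\begin{lemma}\label{lem:curvature}
Let $A\in S^d_{++}$ not be a multiple of the identity. There are $\kappa>0$ and
$\sigma\in\{-1,1\}$ with the following property. For every $(\alpha,\rho)$ sufficiently
close to $(\kappa,0)$ with $\rho\geq0$, there are a $u$-dimensional subspace $M$ and a
unit vector $\nu\perp M$ such that $\omega(\nu)A|_M$ has eigenvalues
$\alpha,\dots,\alpha,\alpha+\sigma\rho$.
\end{lemma}

\begin{proof}
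Let $\lambda_1\leq\dots\leq\lambda_d$ be the eigenvalues of $A$, with orthonormal
eigenvectors $e_1,\dots,e_d$. We have $\lambda_1<\lambda_d$, and $u<d+1-u$ by
\eqref{eq:u}.

Suppose first that $\lambda_u<\lambda_{d+1-u}$. Given $\mu_1,\dots,\mu_u$ strictly
between these two numbers, choose unit vectors $v_i\in\spn(e_i,e_{d+1-i})$ with
$v_i^\top Av_i=\mu_i$, and let $M$ be their span. The $u$ planes are mutually orthogonal
and $A$-invariant, so $A|_M$ has eigenvalues $\mu_1,\dots,\mu_u$. Let $\nu$ be a unit
vector of $\spn(e_1,e_d)$ orthogonal to $v_1$. The formula for the inverse of a
$2\times2$ matrix gives $\omega(\nu)^2=\mu_1/(\lambda_1\lambda_d)$. The map
\[
\mu\longmapsto\bigl(\mu_1/(\lambda_1\lambda_d)\bigr)^{1/2}\,\mu
\]
is a homeomorphism of the open positive orthant that preserves the diagonal. Hence the
spectra of the forms $\omega(\nu)A|_M$ fill a neighborhood of some point
$(\kappa,\dots,\kappa)$, and either sign $\sigma$ works.

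Suppose now that $\lambda_u=\lambda_{d+1-u}=\lambda$. By \eqref{eq:u} we have
$1<u\leq2u-1\leq d+1-u<d$, so $e_u,\dots,e_{2u-1}$ all have eigenvalue $\lambda$. Choose
$l\in\{1,d\}$ with $\lambda_l\neq\lambda$, let $\sigma$ be the sign of
$\lambda_l-\lambda$, and put
\[
M_\theta=\spn(e_u\cos\theta+e_l\sin\theta,\ e_{u+1},\dots,e_{2u-1}).
\]
The eigenvalues of $A|_{M_\theta}$ are
$\lambda,\dots,\lambda,\lambda+(\lambda_l-\lambda)\sin^2\theta$. The space $M_0^\perp$
contains $e_1$ and $e_d$, and $\omega(e_d)<\omega(e_1)$. Fix $\omega_0$ strictly between
these two values. The unit sphere of $M_\theta^\perp$ is connected, and it has points
that tend to $e_1$ and to $e_d$ as $\theta\to0$. So, for all small $\theta$, the function
$\omega$ takes on this sphere every value in a fixed neighborhood of $\omega_0$. Set
$\kappa=\lambda\omega_0$. Given $(\alpha,\rho)$ near $(\kappa,0)$, choose a small
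$\theta$ with $(\alpha/\lambda)|\lambda_l-\lambda|\sin^2\theta=\rho$, and then a unit
vector $\nu\perp M_\theta$ with $\omega(\nu)=\alpha/\lambda$.
\end{proof}

For $\delta>0$, let $\Lambda_\delta(\xi,\zeta)=(\delta\xi,\delta^2\zeta)$.

\begin{lemma}\label{lem:zoom}
Let $A,\kappa,\sigma$ be as in Lemma~\ref{lem:curvature}, and let $g$ be a paraboloid
whose type is sufficiently close to $(\kappa,0)$. There are congruent copies
$E^{(\delta)}$ of $E_1(0,A)$ such that
$\Lambda_\delta^{-1}(E^{(\delta)})=\{g_\delta\leq0\}$, where $g_\delta\to g$ uniformly on
compact sets as $\delta\to0$.
\end{lemma}

\begin{proof}
Let $\nu,H,\xi_0,\zeta_0$ be the data of $g$. Lemma~\ref{lem:curvature} gives $M$ and
$\nu'\perp M$ such that $\omega(\nu')A|_M$ has the same eigenvalues as $H$. Choose an
orthogonal map that sends $\nu'$ to $(0,\nu)$ and an eigenbasis of $A|_M$ to a
corresponding eigenbasis of $H$ in $\R^u\times\{0\}$. By \eqref{eq:tangent}, some
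congruent copy of $E_1(0,A)$ is given by
\[
2\langle\nu,\zeta\rangle+\Psi(\xi,\zeta)\leq0,
\]
where $\Psi$ is a quadratic form with $\Psi(\xi,0)=\xi^\top H\xi$. Let $E^{(\delta)}$ be
its translate by $\Lambda_\delta(\xi_0,\zeta_0)$. Then we may take
\[
g_\delta(\xi,\zeta)=2\langle\nu,\zeta-\zeta_0\rangle
+\Psi\bigl(\xi-\xi_0,\ \delta(\zeta-\zeta_0)\bigr).\qedhere
\]
\end{proof}

Putting the pieces together gives our lower bound for \textbf{Q}.

\begin{theorem}\label{thm:main}
Let $d\geq4$, let $A\in S^d_{++}$ not be a multiple of the identity, and let
$3\leq p\leq d-1$. For every $n\geq9d$, there are $n$ congruent copies of $E_1(0,A)$
whose union $W$ satisfies
\[
\beta_p(W)\geq\Bigl(\Bigl\lfloor\frac n{3d}\Bigr\rfloor-2\Bigr)^{\min\{p,\,m(d)\}},
\qquad m(d)=\Bigl\lfloor\frac{2d+1}3\Bigr\rfloor.
\]
In particular, the union can have $\Omega(n^{m(d)})$ voids.
\end{theorem}

\begin{proof}
Put $N=\lfloor n/(3d)\rfloor-1\geq2$. It is enough to use at most $n$ copies, because
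adding disjoint copies far away does not change $\beta_p$.

Assume first that $q=d-1-p$ is at most $k-1$. Take $\kappa$ and $\sigma$ from
Lemma~\ref{lem:curvature}, and form the family $\mathcal G$. It has at most $n$ members
by \eqref{eq:size}. Fix $t$ so small that Proposition~\ref{prop:count} holds and that
Lemma~\ref{lem:zoom} applies to all the paraboloids of Lemma~\ref{lem:shear}.
Proposition~\ref{prop:count} is unaffected by a homeomorphism and by positive rescalings
of the functions, so we may assume that $\mathcal G$ consists of these paraboloids. Let
$W$ be the union of their copies $E^{(\delta)}$. Then
\[
\Lambda_\delta^{-1}(W)=\Bigl\{\min_{g\in\mathcal G}g_\delta\leq0\Bigr\},
\]
and for small $\delta$ this set contains $K_-$ and misses $K_+$. Since $\Lambda_\delta$
is a homeomorphism, Proposition~\ref{prop:count} and \eqref{eq:alexander} give
$\beta_p(W)\geq(N-1)^{m(d)}$.

In general, let $d'$ be the least integer with $d'\geq p+1$ and
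$m(d')\geq\min\{p,m(d)\}$, so that $4\leq d'\leq d$. We claim that
\[
d'-1-p\leq\lfloor d'/3\rfloor-1.
\]
This is clear if $d'=p+1$. Otherwise $m(d'-1)<\min\{p,m(d)\}\leq m(d')$. The function
$m$ increases in steps of at most one, and it does not increase at arguments congruent
to $2$ modulo $3$. Hence $m(d')\leq p$ and $d'\not\equiv2\pmod3$, which gives
$d'-1-p\leq d'-1-m(d')=\lfloor d'/3\rfloor-1$.

After a rotation, $A=A'\oplus A''$, where $A'$ has size $d'$ and its spectrum contains
$\lambda_1$ and $\lambda_d$. The first case, applied in $\R^{d'}$ with the same $N$,
gives congruent copies $E_1(c_i,A_i')$ of $E_1(0,A')$ whose union has
$\beta_p\geq(N-1)^{m(d')}$. The ellipsoids $E_1((c_i,0),A_i'\oplus A'')$ are congruent
copies of $E_1(0,A)$. Shrinking the last $d-d'$ coordinates to zero is a deformation
retraction of their union onto the union in $\R^{d'}$.
\end{proof}

\subsection{Non-equivalence with unions of balls}\label{ssec:balls}

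In dimension four, Theorem~\ref{thm:main} determines the exponent for every ellipsoid.

\begin{corollary}\label{cor:four}
Let $E\subset\R^4$ be an ellipsoid. The largest number of voids in a union of $n$
congruent copies of $E$ is $\Theta(n^2)$ if $E$ is a ball. Otherwise it is $\Omega(n^3)$
and $O(n^{3+\varepsilon})$ for every $\varepsilon>0$, where the last constant depends on
$E$ and $\varepsilon$.
\end{corollary}

\begin{proof}
The case of a ball is proved in \cite{EP}, and the other lower bound is
Theorem~\ref{thm:main}. For the upper bound, replace the copies by slightly larger
ellipsoids in general position. This does not decrease the number of voids. The new
ellipsoids are $\gamma$-round for some $\gamma>0$ that depends only on $E$, so the
boundary of their union has $O(n^{3+\varepsilon})$ faces by \cite{AEKS}. Every void
borders a facet, and every facet borders at most one void.
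\end{proof}

It is shown in \cite{GHY} that the MIR cannot be read off from the minimal enclosing
ellipsoid of the centers. The next corollary is a global counterpart. It excludes every
way of replacing the ellipsoids by as many balls, even if the ambient dimension may grow
to about $4d/3$.

\begin{corollary}\label{cor:balls}
Let $d\geq4$, and let $\mathcal K$ be the \v Cech complex at radius $1$ of the
ellipsoids given by Theorem~\ref{thm:main} for $p=d-1$.
\begin{enumerate}
\item Every cell complex with the homology of $\mathcal K$ has $\Omega(n^{m(d)})$ cells.
\item For large $n$, no union of $n$ balls of arbitrary radii in dimension at most
$2m(d)-2$ has the homology of $\mathcal K$.
\end{enumerate}
\end{corollary}

\begin{proof}
A Betti number is at most the number of cells. The unions in the second claim have Betti
numbers $O(n^{m(d)-1})$ by \cite{EP}.
\end{proof}

The proof of Theorem~\ref{thm:main} uses each ellipsoid only to second order, at a
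single boundary point. If scaling is allowed, it applies to all smooth shapes.

\begin{proposition}\label{prop:smooth}
Let $d\geq4$, and let $K\subset\R^d$ be a convex body with $C^\infty$ boundary that is
not a ball. There are $n$ similar copies of $K$ whose union has $\Omega(n^{m(d)})$ voids.
\end{proposition}

\begin{proof}
The boundary points at which all principal curvatures are positive form a non-empty open
set. Suppose that all of them are umbilic. Then a component of this set lies on a
sphere, so the curvatures are constant on it, so it is also closed in $\partial K$. This
makes $K$ a ball. Hence some boundary point has principal curvatures
$0<\kappa_1\leq\dots\leq\kappa_{d-1}$ with $\kappa_1<\kappa_{d-1}$. Let
$e_1,\dots,e_{d-1}$ be its principal directions.

Put $\kappa=\kappa_u$. Take $\sigma=1$ if $\kappa<\kappa_{d-1}$, and $\sigma=-1$
otherwise. Since $d\geq2u$, the planes $\spn(e_i,e_{d-i})$, $1\leq i<u$, are orthogonal
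to each other and to $e_u$. Each of them contains a direction of normal curvature
$\kappa$, and the first contains one of normal curvature $\kappa+\sigma\rho$ for every
small $\rho\geq0$. So the second fundamental form has eigenvalues
$\kappa,\dots,\kappa,\kappa+\sigma\rho$ on some $u$-dimensional tangent subspace. By
scaling $K$, we obtain every type near $(\kappa,0)$.

Near the chosen point, moved to the origin, the body is given by
$2\langle\nu,v\rangle+\Psi(v)+O(\|v\|^3)\leq0$, where $\Psi$ is the second fundamental
form applied to the tangential part of $v$. The proof of Lemma~\ref{lem:zoom} now
describes the rescaled copies on any fixed compact set, for small $\delta$, with an
additional error $O(\delta)$ in $g_\delta$. As in the proof of Theorem~\ref{thm:main},
Proposition~\ref{prop:count} with $q=0$ gives the claim.
\end{proof}

Thus, for $d=4$ and $d\geq6$, balls are the only smooth convex bodies for which $n$
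similar copies always enclose $O(n^{\lceil d/2\rceil})$ voids.

\section{Conclusion and future directions}

We have shown that, for $d=4$ and $d\geq6$, the bound $O(n^{\lceil d/2\rceil})$ on the
Betti numbers of \v Cech complexes fails for congruent copies of every ellipsoid other
than a ball. No restriction on the aspect ratio, short of homogeneity, restores it. In
$\R^4$ the exponent for voids jumps from $2$ to exactly $3$.

We have not determined the exponent for $d\geq5$, and we do not claim that $m(d)$ is
optimal there. The first open case is $d=5$, where our bound equals the one for balls.
The second Betti number in $\R^4$ is also not covered; it lies between $\Omega(n^2)$ and
$O(n^3)$. Finally, we prove nothing about how long the voids survive as the ellipsoids
grow. For balls, only linearly many classes persist over an interval of radii of fixed
ratio \cite{EKK}, and our construction does not rule out small \emph{approximate}
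ellipsoidal \v Cech complexes.

\end{document}
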